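\documentclass[onecolumn,10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ed}{\mathrm{d}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ny}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Sum, Not a Product: Matrix Learning Rates for Finite Sums from $\tO(n+d)$ Component Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Accelerated variance reduction minimizes an average of $n$ smooth convex functions on $\R^d$ with about $n+\sqrt{n\kappa}$ component gradients, where $\kappa$ is the condition number. Conjugate gradient and cutting-plane methods avoid the polynomial dependence on $\kappa$, but use about $nd$ gradients. We show that for quadratic components the product $nd$ can be replaced by the sum $n+d$. Our main tool is a multilevel Nystr\"om estimator. It approximates a sum of $n$ arbitrary positive semidefinite matrices within a constant factor from $\tO(n+d)$ products with the individual matrices, whatever their ranks and condition numbers. With a matching lower bound, this determines the randomized gradient complexity of quadratic finite sums for all $n$, $d$ and $\kappa$: it is $n+\min\{d,\sqrt{n\kappa}\}$ up to logarithmic factors. Randomization is essential, since deterministic algorithms need $\Omega(nd/\log d)$ gradients already for polynomially large $\kappa$. The method extends to non-quadratic losses and arbitrary convex regularizers. For $M$-quasi-self-concordant losses with a minimizer within distance $R$, it uses $\tO((n+d)(1+MR)^{2/3})$ gradients, which we prove optimal up to logarithmic factors when $n\ge d\ge (MR)^2$.
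\end{abstract}}

\maketitle

\section{Introduction}
We study the composite convex problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}F(x):=f(x)+g(x),\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
where each $f_i$ is smooth and convex and $g$ is proper, closed and convex. Ridge regression, the Lasso, logistic regression and conditional random fields all have this form. The regularizer $g$ is known, and the components are black boxes. A \emph{query} $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$, and a \emph{pass} is $n$ queries. A component may be one training example, but it may also be a whole shard of data or a simulation, so its Hessian can have any rank. We ask how many queries are needed when the problem is badly conditioned.

\subsection{Scalar Learning Rates}
Let each $f_i$ be $L$-smooth, let $F$ be $\mu$-strongly convex, and put $\kappa=L/\mu$. SVRG~\cite{svrg} and Prox-SVRG~\cite{proxsvrg} use a learning rate of order $1/L$ and $O((n+\kappa)\log(1/\epsilon))$ queries. Katyusha~\cite{katyusha} lowers the count to $O((n+\sqrt{n\kappa})\log(1/\epsilon))$.

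Our starting point is the VR-SGD method of Shang~\cite{shang}. By changing the snapshot and starting points of SVRG, it tolerates learning rates several times larger. It outperforms Katyusha in the reported experiments, although its proven rate is slower. Those experiments are on least-squares and logistic losses with $d<n$. This suggests two questions. Can the Katyusha bound provably be beaten for such losses? And how large can the learning rate be made?

Known lower bounds leave the first question open. Some apply only to restricted classes of methods~\cite{lanzhou,arjevani,han}. Those of Woodworth and Srebro~\cite{ws} apply to all algorithms, but need a dimension at least of the order of the number of queries, and their instances for randomized algorithms are not quadratic.

\subsection{Matrix Learning Rates}
The largest useful learning rate is a matrix, the inverse of $\nabla^2f$. Any constant-factor approximation to it solves a quadratic problem in $O(\log(1/\epsilon))$ passes. The difficulty is to learn it from gradients. One product with $\nabla^2f$ costs a pass, so reading the Hessian costs about $nd$ queries. Conjugate gradient and cutting-plane methods~\cite{lsw} have the same worst-case cost, up to logarithmic factors.

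There are two standard ways to save queries, and each can fail. One is to sketch the Hessian of a mini-batch, at a cost equal to the batch size times the rank of the sketch. If the component Hessians are $e_1e_1^T,\dots,e_de_d^T$, both factors must be $d$. The other is to approximate every component Hessian by a matrix of low rank. If they all equal $I$, each has full rank, although sampling a single one would have sufficed. A general sum mixes these two behaviors at many scales, in an unknown basis.

\subsection{Our Contributions}
We split each component Hessian into a telescoping series of positive semidefinite pieces of geometrically growing rank, and we sample the pieces. A piece that costs twice as much to compute has half the norm bound, so it can be sampled half as often. The results are as follows.
\begin{itemize}
\item A constant-factor approximation of the Hessian costs $\tO(n+d)$ queries (Theorem~\ref{thm:sketch}). Hence a problem with quadratic components and any convex regularizer is solved with $O(n\log(2nd/\epsilon)+d\log^4(2nd))$ queries (Theorem~\ref{thm:quad}). The condition number does not appear, even inside a logarithm.
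\item Every randomized algorithm needs $\Omega(n+\min\{d,\sqrt{n\kappa}\})$ queries on quadratic components (Theorem~\ref{thm:rand}). So the better of Katyusha and our method is optimal up to logarithmic factors for all $n,d,\kappa$. In particular, when $d\le n$, polylogarithmically many passes always suffice.
\item Every deterministic algorithm needs $\Omega(nd/\log(2d))$ queries for polynomially large $\kappa$ (Theorem~\ref{thm:det}). At $n=d$, randomization therefore gives a nearly quadratic speedup.
\item For $M$-quasi-self-concordant losses, $\tO((n+d)(1+MR)^{2/3})$ queries suffice. For $\rho$-Lipschitz Hessians, $\tO((n+d)(1+\rho R^3/\epsilon)^{2/7})$ suffice (Theorem~\ref{thm:general}). Strong convexity is not needed. The first bound is nearly optimal when $n\ge d\ge(MR)^2$ (Theorem~\ref{thm:qsc}).
\end{itemize}
These are bounds on the number of queries, in exact arithmetic. They are of interest for black-box components of arbitrary rank. For a loss known to depend on a single linear form, a nonzero gradient already reveals the direction of the data vector.

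\section{Preliminary and Related Work}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_W^2=x^TWx$, and $\preceq$ for the semidefinite order. The symbols $\tO$ and $\widetilde\Theta$ hide polylogarithmic factors, and $c,C$ denote positive absolute constants. A minimizer of $F$ is $x^*$, and $F^*=F(x^*)$. The \emph{effective dimension} of $G\succeq0$ at level $t>0$ is
\[
\ed_t(G):=\tr\big(G(G+tI)^{-1}\big)\le d .
\]
It is monotone in $G$, and $\ed_t(G)\le \ed_1(G)/t$ for $t\le1$.

\subsection{Basic Assumptions}
\begin{assumption}[Quadratic components]\label{as:quad}
Each $f_i$ is a convex quadratic, and $F$ is $\mu$-strongly convex for some $\mu>0$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
Each $f_i$ satisfies $0\preceq\nabla^2f_i\preceq LI$ and has a $\rho$-Lipschitz Hessian. We are given $x^0$ with $\|x^0-x^*\|\le R$.
\end{assumption}

\begin{assumption}[Stable Hessian]\label{as:stable}
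The average $f$ is $M$-stable, meaning that $\nabla^2f(x)\preceq e^{M\|x-y\|}\nabla^2f(y)$ for all $x,y$.
\end{assumption}

The constants are known to the algorithm. Stability is the integrated form of quasi-self-concordance~\cite{bach,ball}. It is preserved by sums, and it holds for logistic and log-sum-exp losses with $M$ proportional to the largest feature norm.

\subsection{Related Work}
The closest upper bound that we know is due to Ghadiri et al.~\cite{ghadiri}. They solve least squares on $n$ servers while communicating $\tO(nd+d^2)$ numbers. There each server holds its data rows and sends random combinations of them. In our terms this is access to a square root of each component Hessian, which a gradient oracle does not provide. Dong et al.~\cite{dong} use $\tO(\sum_id_i)$ queries when $f_i$ depends on $d_i$ known coordinates, which is $\tO(nd)$ in our setting.

Variance reduction has been combined with sketched preconditioners~\cite{gonen,promise}. These methods use either the explicit data matrix or a sketch of a mini-batch Hessian. Incremental quasi-Newton methods~\cite{iqn} learn a separate matrix for each component and converge superlinearly near the solution. Second-order finite-sum methods, such as the recent one in~\cite{zhang}, count an entire component Hessian as one query.

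Several ingredients of our algorithm are known. Nystr\"om approximation at a rank comparable to the effective dimension is analyzed in~\cite{hmt,ftu}. Sampling positive semidefinite pieces is the basis of spectral sparsification~\cite{ss,silva}, and the halving recursion is due to Cohen et al.~\cite{cohen}. Deflating before estimating a trace is the idea of Hutch++~\cite{hutch}, and randomized telescoping comes from multilevel Monte Carlo~\cite{giles,rhee}. The new step is to sample the \emph{increments} of each component's Nystr\"om sequence. For non-quadratic losses, our outer loop is a version of proximal-point and ball acceleration~\cite{ms,ball}, from which the exponents $2/7$ and $2/3$ come.

Among the lower bounds, Theorem~\ref{thm:rand} uses the Wishart technique of Braverman et al.~\cite{bhsw}; see~\cite{dem} for recent bounds for a single matrix. Theorems~\ref{thm:det} and~\ref{thm:qsc} distribute a chain among the components, as in~\cite{ws}. The new tool in Theorem~\ref{thm:det} is Lemma~\ref{lem:split}, which allows the number of queries to be far larger than $d$.

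\section{Multilevel Nystr\"om Preconditioning}
\subsection{The Hessian Estimator}
Let $H_1,\dots,H_n\succeq0$ be $d\times d$ matrices, accessible through \emph{products} $v\mapsto H_iv$. Write $H_{\mathcal I}=\sum_{i\in\mathcal I}H_i$ and $H=H_{[n]}$, and fix $\mu>0$. We say that $B$ \emph{approximates} $\mathcal I$ if
\begin{equation}\label{eq:approx}
\tfrac13(H_{\mathcal I}+\mu I)\preceq B\preceq H_{\mathcal I}+\mu I .
\end{equation}

For $G\succeq0$, draw a $d\times d$ standard Gaussian matrix and let $\Omega_k$ consist of its first $\min\{k,d\}$ columns. The \emph{Nystr\"om sequence} of $G$ is
\[
G\ny{0}:=0,\qquad G\ny{k}:=G\Omega_k(\Omega_k^TG\Omega_k)^{+}\Omega_k^TG=G^{1/2}\Pi_kG^{1/2},
\]
where $\Pi_k$ is the orthogonal projector onto the range of $G^{1/2}\Omega_k$. The sequence increases in the semidefinite order, and almost surely equals $G$ for $k\ge d$. All terms up to the $k$-th can be computed from $\min\{k,d\}$ products with $G$.

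Algorithm~\ref{alg:refine} turns a crude underestimate $B$ of $H_{\mathcal I}+\mu I$ into an approximation of $\mathcal I$. It uses an integer $\ell\ge\log_2(2d)$ and an absolute integer constant $c_0\ge6$, both fixed in Section~\ref{sec:analysis}.

\begin{algorithm}[h]
\caption{$\textsc{Refine}(\mathcal I,B)$}\label{alg:refine}
\begin{algorithmic}[1]
\STATE Put $q=\lceil\log_2(2d)\rceil$, $k_0=0$, and $k_j=c_0(2^j+\ell)$ for $j=1,\dots,q$.
\FOR{$i\in\mathcal I$}
\STATE Let $G_i=B^{-1/2}H_iB^{-1/2}$, and draw a Nystr\"om sequence for $G_i$.
\STATE For $k=0,1,2,4,8,\dots$, let $e_k$ be twice the average of $\omega^T(G_i-G_i\ny{k})\omega$ over $c_0\ell$ fresh vectors $\omega\sim N(0,I)$. Stop at the first $k$ with $e_k\le k+1$, and set $\widehat\tau_i=k+e_k+1/n$.
\STATE Draw a fresh Nystr\"om sequence for $G_i$, and define $Z_{ij}=G_i\ny{k_j}-G_i\ny{k_{j-1}}$ for $j=1,\dots,q$.
\STATE Select each $(i,j)$ independently with probability $p_{ij}=\min\{1,\,108\,\ell\,\widehat\tau_i2^{-j}\}$. Compute only the selected $Z_{ij}$.
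\ENDFOR
\STATE Return $\frac23\big(\mu I+\sum_{(i,j)\text{ selected}}p_{ij}^{-1}B^{1/2}Z_{ij}B^{1/2}\big)$.
\end{algorithmic}
\end{algorithm}

The full estimator, which we call \textsc{Sketch}, applies this routine along a random chain of subsets. Let $\mathcal I_0=[n]$, and form $\mathcal I_{h+1}$ by keeping each element of $\mathcal I_h$ independently with probability $1/2$. Set
\[
B_{2\ell}=\mu I,\qquad B_h=\textsc{Refine}(\mathcal I_h,B_{h+1})\quad(h=2\ell-1,\dots,0),
\]
and return $B_0$.

\subsection{The Algorithm for Quadratic Components}\label{sec:algquad}
For a smooth $\phi$, a convex $\psi$ and $W\succ0$, the proximal gradient step with learning rate $W^{-1}$ is
\[
\mathrm{Step}(x;\phi,\psi,W):=\argmin_u\Big\{\langle\nabla\phi(x),u-x\rangle+\tfrac12\|u-x\|_W^2+\psi(u)\Big\}.
\]
Under Assumption~\ref{as:quad}, put $H_i=\nabla^2f_i/n$. Then $H_iv=(\nabla f_i(v)-\nabla f_i(0))/n$ costs two queries. The algorithm runs \textsc{Sketch} once to obtain $B$. Starting from $x^0\in\operatorname{dom}g$, it then repeats $x\leftarrow\mathrm{Step}(x;f,g,3B)$, at one pass per step.

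\subsection{The Algorithm for Non-Quadratic Components}
Under Assumption~\ref{as:smooth}, let $0<\epsilon\le LR^2$, and let $M=\infty$ if Assumption~\ref{as:stable} is not made. Define
\begin{equation}\label{eq:K}
K=\max\Big\{1,\ \min\big\{(MR)^{2/3},(\rho R^3/\epsilon)^{2/7}\big\}\Big\},\qquad \theta=\frac1{2K},\qquad r=\frac{R}{K^{3/2}} .
\end{equation}
Let $S$ be the least integer with $2LR^2(1-\theta)^S\le\epsilon$, and put $\zeta=\min\{\theta R/(4S),\,r^2/(16R)\}$. Algorithm~\ref{alg:general} solves $S$ proximal subproblems, whose learning rates $1/\lambda_s$ grow geometrically. Each is solved by \emph{ball steps}, which minimize it over a ball of radius $r$ using one sketch. The algorithm is aborted if it attempts more than $2S+5K$ ball steps.

\begin{algorithm}[h]
\caption{Preconditioned method for non-quadratic components}\label{alg:general}
\begin{algorithmic}[1]
\STATE $x_0=z_0=\mathrm{Step}(x^0;f,g,LI)$.
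\FOR{$s=1,\dots,S$}
\STATE $y_s=(1-\theta)x_{s-1}+\theta z_{s-1}$, \ $\lambda_s=L(1-\theta)^s/\theta^2$, \ $\phi_s=f+\frac{\lambda_s}2\|\cdot-y_s\|^2$.
\STATE $x=\mathrm{Step}(y_s;\phi_s,g,(L+\lambda_s)I)$.
\REPEAT
\STATE Set $u=x$. Run \textsc{Sketch} with $H_i=\frac1n(\nabla^2f_i(u)+\frac{\lambda_s}2I)$ and $\mu=\lambda_s/2$ to obtain $B$.
\STATE Let $\psi$ equal $g$ on the ball $\{v:\|v-u\|\le r\}$ and $+\infty$ outside it.
\STATE Repeat $x\leftarrow\mathrm{Step}(x;\phi_s,\psi,9B)$ for $\lceil108\log(4(1+L/\lambda_s)R^2/\zeta^2)\rceil$ iterations.
\UNTIL{$\|x-u\|\le r/2$}
\STATE $x_s=x$, \ $z_s=z_{s-1}+(x_s-y_s)/\theta$.
\ENDFOR
\STATE Return $x_S$.
\end{algorithmic}
\end{algorithm}

\subsection{Finite Differences and Arithmetic Cost}\label{sec:fd}
In Algorithm~\ref{alg:general} the products are obtained from $(\nabla f_i(u+tv)-\nabla f_i(u))/t$. This costs two queries and has error at most $\rho t\|v\|^2/2$, where $t>0$ is ours to choose.

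These errors can be made harmless. Let $V$ be the Gram--Schmidt orthonormalization of $B^{-1/2}\Omega_k$. Then
\[
B^{1/2}G_i\ny{k}B^{1/2}=Y(V^TY)^{-1}Y^T,\qquad Y=H_iV.
\]
Since $V^TH_iV\succeq\frac{\lambda_s}{2n}I$ and $\|Y\|\le L+\lambda_s$, this expression is Lipschitz in $Y$ on a neighborhood of the exact value. The radius of the neighborhood and the Lipschitz constant depend only on $n,L,\lambda_s$. We symmetrize the computed matrices. The algorithm knows $B$ and its own test vectors, so it can choose $t$ to make each $e_k$ accurate to $1/(2n)$. Then $\widehat\tau_i\ge1/(2n)$ and $p_{ij}^{-1}\le8nd$, so it can also make the sum in the last line of \textsc{Refine} accurate to $\mu/6$ in operator norm. The analysis below allows both errors.

One run of \textsc{Sketch} takes $\tO((n+d)d^2)$ arithmetic operations in expectation. Each $\mathrm{Step}$ solves an explicit convex problem in $d$ variables, which needs no queries beyond the full gradient.

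\section{Convergence Analysis}\label{sec:analysis}
We use three standard concentration inequalities. In the first two, $\omega_1,\dots,\omega_k$ are independent $N(0,I)$ vectors, $\ell\ge1$, and $c_0$ is a sufficiently large absolute constant.
\begin{itemize}
\item[(F1)] If $0\preceq\Sigma\preceq I$ and $k\ge c_0(\tr\Sigma+\ell)$, then $\|\frac1k\sum_a\Sigma^{1/2}\omega_a\omega_a^T\Sigma^{1/2}-\Sigma\|\le\frac12$ with probability at least $1-e^{-\ell}$~\cite{kl}.
\item[(F2)] If $E\succeq0$ and $k\ge c_0\ell$, then $\tr E\le\frac2k\sum_a\omega_a^TE\omega_a\le3\tr E$ with probability at least $1-e^{-\ell}$~\cite{lm}.
\item[(F3)] If $X_a$ are independent $d\times d$ matrices with $0\preceq X_a\preceq\frac1{27\ell}I$ and $\sum_a\E X_a=I$, then $\|\sum_aX_a-I\|\le\frac13$ with probability at least $1-2de^{-\ell}$~\cite{tropp}.
\end{itemize}

\subsection{Analysis of the Hessian Estimator}
The first lemma is essentially known~\cite{hmt,ftu}. We include a short proof.

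\begin{lemma}[Nystr\"om error]\label{lem:nys}
If $k\ge c_0(\ed_t(G)+\ell)$, then $G-G\ny{k}\preceq tI$ with probability at least $1-e^{-\ell}$.
\end{lemma}
\begin{proof}
We may assume $k<d$. Apply (F1) to $\Sigma=G(G+tI)^{-1}$ and conjugate by $(G+tI)^{1/2}$. This gives
\[
\tfrac1kG^{1/2}\Omega_k\Omega_k^TG^{1/2}\succeq G-\tfrac12(G+tI)=\tfrac12(G-tI).
\]
Conjugating by $\Pi=I-\Pi_k$ annihilates the left side, so $\|\Pi G\Pi\|\le t$. The matrix $G-G\ny{k}=G^{1/2}\Pi G^{1/2}$ has the same norm.
\end{proof}

In a call to \textsc{Refine}, define the \emph{score} of component $i$ as
\[
\tau_i:=\ed_1(G_i)=\tr\big(H_i(H_i+B)^{-1}\big).
\]

\begin{lemma}[Scores]\label{lem:score}
With probability at least $1-(q+2)e^{-\ell}$, lines 3--4 of \textsc{Refine} use $O(\ell+\ell^2\tau_i)$ products and give $\tau_i\le\widehat\tau_i\le C(\ell\tau_i+1/n)$.
\end{lemma}
\begin{proof}
Drop the index $i$ and put $E_k=G-G\ny{k}$. The loop stops no later than the first $k\ge d$, so it tries at most $q+1$ values. Let $k^*$ be the least power of two that is at least $c_0(\tau+\ell)$. By (F2) and Lemma~\ref{lem:nys}, with the stated probability we have $E_{k^*}\preceq I$ and, for every $k$ tried,
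\[
\tr E_k-\tfrac1{2n}\le e_k\le3\tr E_k+\tfrac1{2n}.
\]

Write $\lambda_a(\cdot)$ for the $a$-th largest eigenvalue. Since $G\ny{k}$ has rank at most $k$, Weyl's inequality gives $\lambda_{k+a}(G)\le\lambda_a(E_k)$. Hence $\tau\le k+\tr E_k\le\widehat\tau$.

If $\tau\le1/12$, then $\|G\|\le1$ and $\tr G\le2\tau$. The loop stops at $k=0$, after $c_0\ell$ products, with $\widehat\tau\le6\tau+2/n$.

If $\tau>1/12$, we use $\lambda_a(E_{k^*})\le\min\{1,\lambda_a(G)\}$ to get $3\tr E_{k^*}\le6\tau\le k^*$. So the loop stops at some $k\le k^*=O(\ell\tau)$, and $\widehat\tau\le2k^*+2$. It uses $O(k^*+\ell q)=O(\ell^2\tau)$ products.
\end{proof}

\begin{lemma}[One refinement]\label{lem:refine}
Suppose $0\prec B\preceq H_{\mathcal I}+\mu I$. With probability at least $1-6nde^{-\ell}$, the conclusion of Lemma~\ref{lem:score} holds for all $i\in\mathcal I$ and the output of \textsc{Refine} approximates $\mathcal I$. Conditionally on the former event, the expected number of products is $O\big(\ell|\mathcal I|+\ell^3(1+\sum_{i\in\mathcal I}\tau_i)\big)$.
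\end{lemma}
\begin{proof}
Condition on score computations that satisfy Lemma~\ref{lem:score}. We have $Z_{ij}\succeq0$ and, since $k_q\ge d$, also $\sum_jZ_{ij}=G_i$.

Consider a pair with $p_{ij}<1$, and put $t=4\widehat\tau_i2^{-j}=p_{ij}/(27\ell)\le1$. We claim that $Z_{ij}\preceq tI$ with probability at least $1-e^{-\ell}$. If $j=1$, then $\tau_i\le t/2\le1/2$, and so $\|Z_{i1}\|\le\|G_i\|\le2\tau_i\le t$. If $j\ge2$, then $\ed_t(G_i)\le\tau_i/t\le2^{j-2}$, and Lemma~\ref{lem:nys} gives $Z_{ij}\preceq G_i-G_i\ny{k_{j-1}}\preceq tI$.

Condition on Nystr\"om sequences for which all these inequalities hold. Every term whose selection is random then satisfies
\[
p_{ij}^{-1}B^{1/2}Z_{ij}B^{1/2}\preceq\frac{B}{27\ell}\preceq\frac{H_{\mathcal I}+\mu I}{27\ell}.
\]
The matrix $X=\mu I+\sum_{\text{selected}}p_{ij}^{-1}B^{1/2}Z_{ij}B^{1/2}$ has mean $H_{\mathcal I}+\mu I$. Split its deterministic part into $27\ell$ equal terms, conjugate by $(H_{\mathcal I}+\mu I)^{-1/2}$, and apply (F3). This places $X$ between $\frac23$ and $\frac43$ times its mean. After an error of norm at most $\mu/6$, the factors are $\frac12$ and $\frac32$. Multiplying by $\frac23$ gives \eqref{eq:approx}. The total failure probability is at most $(2n(q+1)+2d)e^{-\ell}\le6nde^{-\ell}$.

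For component $i$, the expected cost of line 6 is at most
\[
\sum_{j=1}^qp_{ij}k_j\le108\,c_0\ell\,\widehat\tau_i\sum_{j=1}^q(1+\ell2^{-j})=O(\ell^2\widehat\tau_i).
\]
Summing over $i$ and using Lemma~\ref{lem:score} gives the stated cost.
\end{proof}

\begin{theorem}[Hessian approximation]\label{thm:sketch}
Let $H_1,\dots,H_n\succeq0$, $\mu>0$ and $\delta\in(0,1)$. Put $\ell=\lceil C\log(2nd/\delta)\rceil$ for a sufficiently large $C$. With probability at least $1-\delta$, \textsc{Sketch} returns $B$ with
\[
\tfrac13(H+\mu I)\preceq B\preceq H+\mu I .
\]
Its expected number of products is $O\big(n\ell+(1+\ed_\mu(H))\ell^4\big)$, which is $O(n\ell+d\ell^4)$ for every $\mu$.
\end{theorem}
\begin{proof}
The set $\mathcal I_{2\ell}$ is empty except with probability $n4^{-\ell}$, and then $B_{2\ell}$ approximates it. If $B_{h+1}$ approximates $\mathcal I_{h+1}$, then $B_{h+1}\preceq H_{\mathcal I_h}+\mu I$, so Lemma~\ref{lem:refine} applies to the next call. The probability of any failure is therefore at most
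\[
n4^{-\ell}+12\,\ell nde^{-\ell}\le\delta/(nd\ell^2).
\]
No run uses more than $O(nd\ell^2)$ products, so failed runs add $O(1)$ to the expected cost.

It remains to bound the scores. Write $\mathcal J=\mathcal I_{h+1}$. If $B_{h+1}$ approximates $\mathcal J$, then $H_i+B_{h+1}\succeq\frac13(H_{\mathcal J\cup\{i\}}+\mu I)$. Hence $\tau_i\le3\sigma_i$, where
\[
\sigma_i:=\tr\big(H_i(H_{\mathcal J\cup\{i\}}+\mu I)^{-1}\big).
\]
Given $\mathcal I_h$ and $i\in\mathcal I_h$, the variable $\sigma_i$ is independent of the event $i\in\mathcal J$, which has probability $1/2$. Therefore
\[
\E\sum_{i\in\mathcal I_h}\sigma_i=2\,\E\sum_{i\in\mathcal J}\sigma_i=2\,\E\,\ed_\mu(H_{\mathcal J})\le2\,\ed_\mu(H).
\]
Now add the costs in Lemma~\ref{lem:refine} over the $2\ell$ calls, using $\sum_h\E|\mathcal I_h|\le2n$.
\end{proof}

\subsection{Convergence for Quadratic Components}
\begin{lemma}[One step]\label{lem:step}
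Let $\phi$ be convex with $\nabla^2\phi\preceq W$ on $\operatorname{dom}\psi$. Let $\bar x$ minimize $P=\phi+\psi$, and suppose that $P(x)-P(\bar x)\ge\frac\alpha2\|x-\bar x\|_W^2$ for all $x$, where $0<\alpha\le1$. Then for $x\in\operatorname{dom}\psi$, the point $x^+=\mathrm{Step}(x;\phi,\psi,W)$ satisfies
\[
P(x^+)-P(\bar x)\le(1-\alpha/4)\big(P(x)-P(\bar x)\big).
\]
\end{lemma}
\begin{proof}
The Hessian bound and the convexity of $\phi$ give $P(x^+)\le P(u)+\frac12\|u-x\|_W^2$ for every $u$. Taking $u=x+t(\bar x-x)$ shows that the gap is multiplied by at most $1-t+t^2/\alpha$. Choose $t=\alpha/2$.
\end{proof}

\begin{theorem}[Quadratic components]\label{thm:quad}
Suppose Assumption~\ref{as:quad} holds, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, the algorithm of Section~\ref{sec:algquad} finds $x$ with $F(x)-F^*\le\epsilon(F(x^0)-F^*)$. Its expected number of queries is
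\[
O\Big(n\log\frac{2nd}{\delta\epsilon}+\big(1+\ed_\mu(\nabla^2f)\big)\log^4\frac{2nd}{\delta}\Big).
\]
\end{theorem}
\begin{proof}
Here $H=\nabla^2f$. The optimality of $x^*$ gives $F(x)-F^*\ge\frac12\|x-x^*\|_H^2$, and strong convexity gives $F(x)-F^*\ge\frac\mu2\|x-x^*\|^2$. On the event of Theorem~\ref{thm:sketch}, averaging these bounds yields $F(x)-F^*\ge\frac1{12}\|x-x^*\|_{3B}^2$. We also have $H\preceq3B$. So Lemma~\ref{lem:step} applies with $\alpha=1/6$, and $\lceil24\log(1/\epsilon)\rceil$ passes suffice.
\end{proof}

\subsection{Convergence for Non-Quadratic Components}
Let $P_s=\phi_s+g$, let $p_s$ be its minimizer, and put $D_s=\|p_s-y_s\|$. We call $x_s$ \emph{accurate} if $P_s(x_s)\le P_s(p_s)+\frac{\lambda_s}2\zeta^2$. By strong convexity this implies $\|x_s-p_s\|\le\zeta$. The next two lemmas are proved in Appendices A and B.

\begin{lemma}[Outer loop]\label{lem:outer}
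If $t\le S$ and $x_1,\dots,x_t$ are any accurate points, then
\[
F(x_t)-F^*\le2LR^2(1-\theta)^t\qquad\text{and}\qquad\sum_{s\le t}D_s^2\le9\theta^2R^2 .
\]
\end{lemma}

\begin{lemma}[Inner loop]\label{lem:inner}
If $D_s\le2R$ and all sketches succeed, then epoch $s$ produces an accurate $x_s$ within $2+2D_s^2/r^2$ ball steps.
\end{lemma}

\begin{theorem}[Non-quadratic components]\label{thm:general}
Suppose Assumption~\ref{as:smooth} holds. Let $K$ be given by \eqref{eq:K}, let $\delta\in(0,1)$, and put $\Lambda=\log(2ndKLR^2/(\delta\epsilon))$. Run each sketch with failure probability $\delta/(2S+5K)$. Then Algorithm~\ref{alg:general} returns $x_S$ with $F(x_S)-F^*\le\epsilon$ with probability at least $1-\delta$. Its expected number of queries is
\[
O\big(K(n\Lambda^2+d\Lambda^5)\big).
\]
\end{theorem}
\begin{proof}
With probability at least $1-\delta$ all sketches succeed. Suppose that $x_1,\dots,x_{s-1}$ are accurate. Lemma~\ref{lem:outer}, applied with $p_s$ in place of $x_s$, gives $D_s\le3\theta R\le2R$. So $x_s$ is accurate by Lemma~\ref{lem:inner}. By induction all epochs are accurate, and $F(x_S)-F^*\le\epsilon$.

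The total number of ball steps is at most $2S+18\theta^2R^2/r^2\le2S+5K$, so the algorithm is not aborted. This number is $O(K\Lambda)$. Each ball step uses $O(\Lambda)$ passes and one sketch, whose expected cost is $O(n\Lambda+d\Lambda^4)$ by Theorem~\ref{thm:sketch}.
\end{proof}

\section{Lower Bounds}
In this section $g=0$ and $x^0=0$. An algorithm may choose indices and points anywhere, as arbitrary functions of the earlier answers. Let $\mathcal Q(n,d,\kappa)$ be the class of sums of quadratics with $\mu I\preceq\nabla^2f_i\preceq\kappa\mu I$. The value of $\mu$ is immaterial, by scaling. An output $\widehat x$ \emph{halves the gap} if $F(\widehat x)-F^*\le\frac12(F(0)-F^*)$.

\subsection{Randomized Algorithms on Quadratic Components}
\begin{lemma}[One Wishart block]\label{lem:wishart}
Let $W=XX^T$, where $X$ is a $k\times(k+2)$ standard Gaussian matrix, and let $b$ be a fixed unit vector. Suppose an algorithm adaptively multiplies $W$ by at most $q\le k/2$ vectors, and let $V$ be their span. Then
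\[
\E\max_{x\in V}\,(2b^Tx-x^TWx)\le2q/k .
\]
\end{lemma}
The proof is in Appendix C.

\begin{theorem}[Randomized lower bound]\label{thm:rand}
For all $n,d,\kappa\ge1$, a randomized algorithm that halves the gap with probability at least $2/3$ on every member of $\mathcal Q(n,d,\kappa)$ needs $\Omega(n+\min\{d,\sqrt{n\kappa}\})$ queries.
\end{theorem}
\begin{proof}
It suffices to bound the success probability of a deterministic algorithm with $N$ queries on a random instance.

First let every $f_i$ equal $\frac12\|x\|^2$, and add $\pm nx_1$ to one component, with the component and the sign chosen uniformly. Halving the gap determines the sign, so the success probability is at most $\frac12+\frac N{2n}$. This proves the bound $n/3$. We may now assume that $\Delta:=\min\{d,\sqrt{n\kappa}\}$ exceeds a large constant times $n$.

Let $k=\lfloor c\Delta/n\rfloor\ge10^4$ for a small constant $c$, and take $W,b$ as in Lemma~\ref{lem:wishart}. Standard Wishart identities~\cite{muirhead} give $1/(b^TW^{-1}b)\sim\chi_3^2$ and $\E W^{-1}=I$. Also $\E\|W\|=O(k)$. By Markov's inequality, the event
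\[
\tfrac1{10k}I\preceq W\preceq CkI,\qquad\tfrac1{30}\le b^TW^{-1}b\le10
\]
has probability at least $0.6$. Draw $W_1,\dots,W_n$ independently, each conditioned on this event. Let $x_{(1)},\dots,x_{(n)}\in\R^k$ be disjoint blocks of coordinates of $x$, and put
\[
f_i(x)=\tfrac12x_{(i)}^TW_ix_{(i)}-b^Tx_{(i)}+\tfrac\mu2\|x\|^2,\qquad\mu=\frac1{10kn}.
\]
The condition number is $O(nk^2)$, so the instance lies in $\mathcal Q(n,d,\kappa)$ when $c$ is small. Since $n\mu I\preceq W_i$,
\[
-2nF^*=\sum_ib^T(W_i+n\mu I)^{-1}b\ge n/60 .
\]
Let $\gamma_i\in[0,10]$ be the positive part of $2b^T\widehat x_{(i)}-\widehat x_{(i)}^TW_i\widehat x_{(i)}$. Then $-2nF(\widehat x)\le\sum_i\gamma_i$, so halving the gap requires $\sum_i\gamma_i\ge n/120$.

Let $q=\lfloor10^{-4}k\rfloor$, and let $N_i$ be the number of queries to $f_i$. Fix all blocks except the $i$-th, and run the algorithm until just before its $q$-th query to $f_i$. If it ends earlier, count $\widehat x_{(i)}$ as one more product with $W_i$. Lemma~\ref{lem:wishart}, with a factor $1/0.6$ for the conditioning, gives
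\[
\E\gamma_i\le4q/k+10\Pr[N_i\ge q].
\]
Hence $\E\sum_i\gamma_i\le4nq/k+10N/q$. If $N\le10^{-4}nq$, this is at most $0.0014\,n$, and the success probability is below $0.17$ by Markov's inequality. Since $nq=\Omega(\Delta)$, the theorem follows.
\end{proof}

Theorem~\ref{thm:quad} and Katyusha~\cite{katyusha} give the matching upper bounds. Markov's inequality converts their guarantees in expectation to a fixed budget and constant success probability.

\begin{corollary}[Complexity of quadratic finite sums]
For all $n,d,\kappa\ge1$ and $0<\epsilon\le1/2$, the randomized query complexity of reducing the gap by the factor $\epsilon$ on $\mathcal Q(n,d,\kappa)$ is
\[
\widetilde\Theta\big(n+\min\{d,\sqrt{n\kappa}\}\big),
\]
where the hidden factors are polynomial in $\log(2nd/\epsilon)$.
\end{corollary}

\subsection{Deterministic Algorithms}
The usual adversary picks each new direction orthogonal to all earlier queries. This becomes impossible after $d$ queries. The next lemma offers a substitute. It splits a direction into a few parts, each orthogonal to the earlier queries of one component.

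\begin{lemma}[Splitting]\label{lem:split}
Let $Q_1,\dots,Q_n$ be subspaces of $\R^d$ with average dimension at most $a$. Let $m\ge1$ be an integer and put $\beta=d2^m$. There is a subspace $U$ of codimension at most $2m(a+1)$ with the following property. For every unit $u\in U$ and every $\mathcal I\subseteq[n]$ with $|\mathcal I|\ge4n/5$, there are $i_1,\dots,i_m\in\mathcal I$ and $w_j\perp Q_{i_j}$ such that
\[
\|w_j\|\le\beta\qquad\text{and}\qquad\Big\|u-\sum_{j=1}^mw_j\Big\|^2\le3(5/8)^m .
\]
\end{lemma}
\begin{proof}
Let $P_i$ be the orthogonal projector onto $Q_i^\perp$, and put $\eta=2^{-m}$. For $A\succ0$ define
\[
\Phi(A)=\frac1n\sum_i(A^{-1}+\beta P_i)^{-1}.
\]
By the Woodbury identity,
\[
u^T(A^{-1}+\beta P_i)^{-1}u=\min_w\big\{\|u-P_iw\|_A^2+\|w\|^2/\beta\big\}.
\]
So $\Phi$ is monotone and concave in the semidefinite order. Set $A_0=I$ and $A_{j+1}=\Phi(A_j)+\eta I$.

Since $A_j\succeq\eta I$, the matrix $A_j^{1/2}P_iA_j^{1/2}$ has $\dim Q_i$ zero eigenvalues, and the others are at least $\eta$. Therefore
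\[
\tr\big(A_j^{-1}\Phi(A_j)\big)=\frac1n\sum_i\tr\big(I+\beta A_j^{1/2}P_iA_j^{1/2}\big)^{-1}\le a+\frac d{\beta\eta}=a+1 .
\]
It follows that $u^T\Phi(A_j)u\le\frac12u^TA_ju$ on a subspace of codimension at most $2(a+1)$. Let $U$ be the intersection of these subspaces for $0\le j<m$. Every unit $u\in U$ satisfies $u^TA_mu\le2^{-m}+2\eta=3\cdot2^{-m}$.

Draw $i_1,\dots,i_m$ independently and uniformly from $[n]$, and put $C_j=(I+\beta\sum_{h\le j}P_{i_h})^{-1}$. Concavity gives $\E C_{j+1}=\E\Phi(C_j)\preceq\Phi(\E C_j)$, and monotonicity then gives $\E C_m\preceq A_m$ by induction. All the indices lie in $\mathcal I$ with probability at least $(4/5)^m$. So some choice of indices in $\mathcal I$ has $u^TC_mu\le3(5/8)^m$.

For that choice put $w_j=\beta P_{i_j}C_mu$. Then $u-\sum_jw_j=C_mu$. Both claimed bounds follow from $0\preceq C_m\preceq I$.
\end{proof}

\begin{theorem}[Deterministic lower bound]\label{thm:det}
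There is an absolute constant $C$ such that, if $\kappa\ge n(2d)^C$, a deterministic algorithm that halves the gap on every member of $\mathcal Q(n,d,\kappa)$ needs $\Omega(nd/\log(2d))$ queries.
\end{theorem}
\begin{proof}
If $n$ or $d$ is bounded by a constant, this follows from Theorem~\ref{thm:rand}. So assume both are large. Put $\xi=1/(40d^3)$, and let $m=O(\log d)$ be the least integer with $3(5/8)^m\le\xi^2$. Put $T=\lfloor d/(8m)\rfloor$ and $\sigma=100nd^3$. Suppose the algorithm makes at most $T\lfloor n/10\rfloor$ queries. Pad them if necessary, and divide them into $T$ rounds of $\lfloor n/10\rfloor$ queries. We build orthonormal vectors $u_1,\dots,u_{T+1}$ and components
\[
f_i(x)=\tfrac12\|x\|^2-\langle u_1,x\rangle+\frac\sigma2\sum_{v\in V_i}\langle v,x\rangle^2 .
\]
The lists $V_i$ start empty, and each query is answered using the current lists. Let $Q_i$ be the span of the points queried so far at component $i$. We only add vectors orthogonal to $Q_i$ to the list $V_i$, so earlier answers stay correct. The average dimension of the $Q_i$ never exceeds $T/10$.

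\emph{Construction.} Before round $t$, the vector $u_t$ has been chosen in the subspace $U$ that Lemma~\ref{lem:split} gives for the spans at that moment. After the round, let $\mathcal I$ consist of the components that were not queried in it and have $\dim Q_i\le T$. Then $|\mathcal I|\ge4n/5$, and the spans of these components did not change during the round. The lemma gives indices $i_j\in\mathcal I$ and vectors $w_j\perp Q_{i_j}$ with $\|u_t-\sum_jw_j\|\le\xi$.

Choose a unit vector $u_{t+1}$ in the subspace $U$ for the new spans. Require it to be orthogonal to $u_1,\dots,u_t$, to all vectors $w_j$ of this and earlier rounds, and to $Q_{i_1},\dots,Q_{i_m}$. When $t=T$ the output $\widehat x$ is already determined, and we also require $u_{T+1}\perp\widehat x$. These are at most
\[
2m(T/10+1)+T+2mT+1\le7mT<d
\]
linear conditions, so $u_{t+1}$ exists. With $z_t=u_1+\dots+u_t$, add
\[
v_j=w_j-\langle w_j,z_t\rangle u_{t+1}
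\]
to $V_{i_j}$ for $j=1,\dots,m$. These vectors satisfy $v_j\perp Q_{i_j}$ and $v_j\perp z_{T+1}$, and
\begin{equation}\label{eq:link}
\Big\|\sum_jv_j-(u_t-u_{t+1})\Big\|\le(1+\sqrt T)\xi .
\end{equation}
There are at most $d$ added vectors, each of norm at most $\beta(1+\sqrt T)=d^{O(1)}$. So the final instance has condition number $nd^{O(1)}$.

\emph{The output fails.} We have $F(0)=0$ and
\[
F^*\le F\big(z_{T+1}/(T+1)\big)=-\frac1{2(T+1)}\le-\frac1{2d}.
\]
If $\widehat x$ halves the gap, then $F(\widehat x)\le-1/(4d)$. This implies
\[
\langle u_1,\widehat x\rangle\ge\frac1{4d},\qquad\|\widehat x\|\le2,\qquad\sum_i\sum_{v\in V_i}\langle v,\widehat x\rangle^2\le\frac n\sigma .
\]
On the other hand, $u_{T+1}\perp\widehat x$, so \eqref{eq:link} and the Cauchy--Schwarz inequality give
\[
\langle u_1,\widehat x\rangle=\sum_{t=1}^T\langle u_t-u_{t+1},\widehat x\rangle\le\sqrt{mTn/\sigma}+2T(1+\sqrt T)\xi\le\frac1{5d}.
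\]
This is a contradiction.
\end{proof}

Reading every quadratic component takes $n(d+1)$ queries, so Theorem~\ref{thm:det} is tight up to its logarithm. For polynomially bounded $\kappa$ in this range, it also shows that a cutting-plane method applied to the full sum is nearly optimal among deterministic algorithms for general smooth strongly convex components.

\subsection{Components with Stable Hessians}
\begin{theorem}[Stable Hessians]\label{thm:qsc}
There is an absolute constant $C$ with the following property. Let $k\ge1$ be an integer, and suppose $n\ge2k$, $d\ge Ck^3\log n$ and $MR\ge Ck^{3/2}\log^2n$. Then there are $L,\rho,\epsilon$ with $LR^2/\epsilon\le Cn^5$ for which every randomized algorithm that reaches error $\epsilon$ with probability $2/3$ under Assumptions~\ref{as:smooth} and~\ref{as:stable} needs more than $nk/16$ queries. This holds even if every component is $M$-stable.
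\end{theorem}
The proof is in Appendix D. When $n\ge d\ge(MR)^2$, we may take $k=\lfloor c(MR)^{2/3}/\log^{4/3}(2n)\rfloor$. If this is zero, we use the bound $n/3$ from the proof of Theorem~\ref{thm:rand}. Together with Theorem~\ref{thm:general}, this shows that the complexity at inverse-polynomial accuracy is $\widetilde\Theta(n(1+MR)^{2/3})$ in this regime.

\section{Conclusions}
A matrix learning rate within a constant factor of the inverse Hessian can be learned from $\tO(n+d)$ component gradients. For quadratic finite sums this settles the randomized query complexity, up to logarithmic factors, at $n+\min\{d,\sqrt{n\kappa}\}$. Deterministic algorithms must pay nearly $nd$ on badly conditioned instances. The same estimator removes the polynomial dependence on the condition number for losses with stable Hessians.

Our results leave three points open. We prove the bound for stable Hessians to be tight only when $n\ge d\ge(MR)^2$, and we do not know whether $\tO(d+n(1+MR)^{2/3})$ queries suffice for smaller $n$. We do not claim that the bound for Lipschitz Hessians is optimal. Finally, the algorithm stores a $d\times d$ matrix, and we have not tested its practical performance.

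\section*{Appendix A: Proof of Lemma~\ref{lem:outer}}
Put $a_s=(1-\theta)^{-s}/L$, so that $a_s\lambda_s\theta^2=1$. Define
\[
\mathcal E_s=a_s(F(x_s)-F^*)+\tfrac12\|z_s-x^*\|^2 .
\]
We use the standard proximal gradient inequality~\cite{fista}: if $\phi$ is convex and $L'$-smooth, $P=\phi+g$ and $x^+=\mathrm{Step}(y;\phi,g,L'I)$, then
\begin{equation}\label{eq:pg}
P(x^+)-P(v)\le\tfrac{L'}2\big(\|y-v\|^2-\|x^+-v\|^2\big)\qquad\text{for all }v.
\end{equation}
It gives $\mathcal E_0\le R^2$.

Let $v=(1-\theta)x_{s-1}+\theta x^*$. Then $v-y_s=\theta(x^*-z_{s-1})$ and $v-x_s=\theta(x^*-z_s)$. Strong convexity of $P_s$ and accuracy of $x_s$ give
\[
P_s(v)\ge P_s(p_s)+\tfrac{\lambda_s}2\|v-p_s\|^2\ge P_s(x_s)+\tfrac{\lambda_s}2\big(\|v-x_s\|^2-2\zeta\|v-x_s\|-\zeta^2\big).
\]
Use $F(v)\le(1-\theta)F(x_{s-1})+\theta F^*$ and multiply by $a_s$. With $\gamma=\zeta/\theta\le R/(4S)$, we obtain
\[
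\mathcal E_s+\frac{\|x_s-y_s\|^2}{2\theta^2}\le\mathcal E_{s-1}+\gamma\|z_s-x^*\|+\frac{\gamma^2}2 .
\]
Let $Z=\max_{s\le t}\|z_s-x^*\|$. Summing up to the index that attains $Z$ gives $Z^2/2\le R^2+RZ/4+R^2/32$, so $Z\le2R$. Summing up to $t$ then gives
\[
\mathcal E_t+\frac1{2\theta^2}\sum_{s\le t}\|x_s-y_s\|^2\le2R^2 .
\]
This proves the first claim. For the second, $D_s^2\le2\|x_s-y_s\|^2+2\zeta^2$, so $\sum_{s\le t}D_s^2\le8\theta^2R^2+2S\zeta^2\le9\theta^2R^2$. \qed

\section*{Appendix B: Proof of Lemma~\ref{lem:inner}}
Drop the index $s$. The choice of $S$ gives $(1-\theta)^S\ge\epsilon/(4LR^2)$, so $\lambda\ge\epsilon K^2/R^2$. By \eqref{eq:K}, either $Mr\le1$ or $\rho r\le\lambda$. In both cases $\nabla^2\phi(v)$ and $\nabla^2\phi(u)$ are within a factor $3$ of each other whenever $\|v-u\|\le r$. A successful sketch satisfies $B\preceq\nabla^2\phi(u)\preceq3B$. So $\frac13B\preceq\nabla^2\phi\preceq9B$ on the ball, and Lemma~\ref{lem:step} applies with $W=9B$ and $\alpha=1/27$.

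By \eqref{eq:pg}, the point computed in line 4 is within distance $D$ of $p$ and has gap at most $2(L+\lambda)R^2$ for $P$. Later steps do not increase $P$. Let $\bar u$ minimize $P$ on the current ball. The number of iterations in line 8 ensures that the resulting point $x$ satisfies
\[
P(x)\le P(\bar u)+\tfrac\lambda2\zeta^2,\qquad\text{and hence}\qquad\|x-\bar u\|\le\zeta\le r/16 .
\]

Suppose $\bar u\ne p$. Then $\|\bar u-u\|=r$, so the loop does not stop. The center $u$ lies in $\operatorname{dom}P$, so the optimality conditions hold and give $\nu(u-\bar u)\in\partial P(\bar u)$ for some $\nu>0$. Thus $\langle u-\bar u,\bar u-p\rangle\ge0$, which implies $\|\bar u-p\|^2\le\|u-p\|^2-r^2$. Inductively $\|u-p\|\le2R$, and therefore
\[
\|x-p\|^2\le\|u-p\|^2-r^2+4R\zeta+\zeta^2\le\|u-p\|^2-r^2/2 .
\]
So this case occurs at most $2D^2/r^2$ times.

If $\bar u=p$, then $x$ is accurate. Should the loop continue, the next ball also contains $p$. The next ball step then returns an accurate point and moves by at most $2\zeta\le r/2$, so the loop stops. \qed

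\section*{Appendix C: Proof of Lemma~\ref{lem:wishart}}
We may assume that the algorithm is deterministic and uses exactly $q$ orthonormal vectors. Let $V_j$ be the span of the first $j$. Completing the square gives, for $u\in V_j^\perp$,
\[
\max_{x\in u+V_j}(2b^Tx-x^TWx)=\Gamma_j+2b_j^Tu-u^TW_ju .
\]
Here $W_j$ is the Schur complement on $V_j^\perp$, and $\Gamma_j$ and $b_j\in V_j^\perp$ are determined by the first $j$ answers. Initially $\Gamma_0=0$, $b_0=b$ and $W_0=W$.

We claim, as in~\cite{bhsw}, that given those answers, $W_j$ is a standard Wishart matrix of order $k-j$ with $k+2-j$ degrees of freedom. Assume this for $j$. For the next vector $v\in V_j^\perp$, the answer $Wv$ differs from $W_jv$ by a known vector. By rotation invariance and the Bartlett decomposition~\cite{muirhead}, in an orthonormal basis that starts with $v$,
\[
W_j=\begin{pmatrix}\alpha&\sqrt\alpha\,w^T\\ \sqrt\alpha\,w&ww^T+W_{j+1}\end{pmatrix}.
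\]
Here $\alpha\sim\chi^2_{k+2-j}$, $w\sim N(0,I_{k-j-1})$ and $W_{j+1}$ are independent, and $W_{j+1}$ has the claimed law. The answer reveals only $\alpha$ and $w$, which proves the claim.

Maximizing over the coordinate along $v$ gives
\[
\Gamma_{j+1}=\Gamma_j+\frac{\langle b_j,v\rangle^2}\alpha,\qquad b_{j+1}=b_j-\langle b_j,v\rangle\Big(v+\frac w{\sqrt\alpha}\Big).
\]
Since $\E[1/\alpha]=1/(k-j)$, the conditional mean of $\|b_{j+1}\|^2$ is
\[
\|b_j\|^2-\langle b_j,v\rangle^2+\langle b_j,v\rangle^2\,\frac{k-j-1}{k-j}\le\|b_j\|^2 .
\]
Hence $\E\|b_j\|^2\le1$ for all $j$, and $\E\Gamma_q\le\sum_{j<q}1/(k-j)\le2q/k$. \qed

\section*{Appendix D: Proof of Theorem~\ref{thm:qsc}}
By scaling we take $R=1$.

\emph{The instance.} Draw uniformly random orthonormal vectors $v_1,\dots,v_k$ and, independently, uniformly random distinct indices $i_1,\dots,i_k\in[n]$. Define the \emph{links}
\[
s_1(x)=k^{-1/2}-\langle v_1,x\rangle,\qquad s_j(x)=\langle v_{j-1}-v_j,x\rangle\quad(2\le j\le k).
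\]
Put $\beta=k^{-3/2}/6$ and $a=\log(1+432nk^3)$. Let $\psi$ be the $C^2$ function that vanishes on $(-\infty,\beta]$ and satisfies
\[
\psi''(s)=\tfrac12\big(e^{a\min\{1,(s-\beta)/\beta\}}-1\big)\qquad(s\ge\beta).
\]
Then $\psi(3\beta)\ge(e^a-1)\beta^2/4=3n$.

Fix a smooth nondecreasing function $\varsigma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[4,\infty)$. Fix also a smooth radial cutoff $\chi$ with values in $[0,1]$ that equals $1$ for $\|x\|\le3$ and $0$ for $\|x\|\ge4$. With $a'=a+C_0$ for a large absolute constant $C_0$, put
\[
\varphi(x)=\frac12\int_0^{\|x\|^2}e^{a'\varsigma(t)}\,dt,\qquad
f_i(x)=\varphi(x)+\tfrac12\|x\|^2+\begin{cases}\chi(x)\psi(s_j(x))&\text{if }i=i_j,\\0&\text{otherwise.}\end{cases}
\]

\emph{The assumptions hold.} For a positive definite Hessian, $M$-stability says that the logarithm of each of its quadratic forms is $M$-Lipschitz in $x$. It can therefore be checked locally.

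We have $\nabla^2\varphi\succeq e^{a'\varsigma}I$ and $\|\nabla^3\varphi\|=O(a'^2e^{a'\varsigma})$, where $\varsigma$ is evaluated at $\|x\|^2$. So $\varphi$ is $O(a^2)$-stable. The Hessian of $\frac12\|x\|^2+\psi(s_j(x))$ has fixed eigenvectors. Its only nonconstant eigenvalue is $1+\psi''$ or $1+2\psi''$, whose logarithm is $(\sqrt2a/\beta)$-Lipschitz in $x$. This handles the region $\|x\|<3$.

On $\|x\|>2$ we have $\nabla^2\varphi=e^{a'}I$. The Hessian of $\chi\cdot\psi(s_j)$ has norm $O(e^a)$ and Lipschitz constant $O(e^aa/\beta)$. For large $C_0$, it follows that $\nabla^2f_i\succeq\frac12e^{a'}I$ there and that $f_i$ is $O(a/\beta)$-stable there.

Thus every $f_i$ is convex and $O(k^{3/2}\log^2n)$-stable. It has a Lipschitz Hessian and smoothness constant $L=O(ae^a)=O(n^5)$. All links vanish at the unit vector $k^{-1/2}\sum_jv_j$, so $F^*\le1$. Since $F(x)\ge\|x\|^2$, we get $\|x^*\|\le1$. We take $\epsilon=1$.

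\emph{Links are found in order.} Fix a deterministic algorithm with at most $nk/16$ queries, and run it against the following simulated oracle. The oracle keeps a level $t$, initially $0$. On a query $(i,x)$ it first increases $t$ by one if $t<k$ and $i=i_{t+1}$. It then answers as if only the links $1,\dots,t$ were present.

Given the history at level $t$, each $v_j$ with $j>t$ is uniform on a sphere in a subspace of dimension at least $d/2$. For a query or output $x$ with $\|x\|\le4$, spherical concentration gives
\[
\Pr\big[|\langle v_j,x\rangle|>\beta/2\big]\le2e^{-d\beta^2/256}.
\]
As $d\ge Ck^3\log n$, with probability at least $0.9$ none of these events occurs. Then at every query with $\|x\|\le4$ made at level $t$, all links $j\ge t+2$ satisfy $s_j(x)\le\beta$ and contribute nothing. For $\|x\|\ge4$ the cutoff removes all links. So the simulated and true runs coincide.

When level $t$ is first reached, $i_{t+1}$ is uniform on at least $n/2$ indices. The probability that it is hit within the next $n/8$ queries is at most $1/4$. Reaching level $k$ within $nk/16$ queries requires at least $k/2$ such quick hits. By Markov's inequality this has probability at most $1/2$.

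\emph{The output fails.} With probability at least $0.4$, the two runs coincide, the final level is below $k$, and the output satisfies $\|\widehat x\|>4$ or $|\langle v_k,\widehat x\rangle|\le\beta/2$. If $\|\widehat x\|>3$, then $F(\widehat x)\ge9$. Otherwise
\[
\sum_js_j(\widehat x)=k^{-1/2}-\langle v_k,\widehat x\rangle\ge\tfrac12k^{-1/2},
\]
so some $s_j(\widehat x)\ge3\beta$, and $F(\widehat x)\ge\psi(3\beta)/n\ge3$. In both cases $F(\widehat x)-F^*>\epsilon$. The success probability is therefore at most $0.6$. Averaging over the random seed extends this to randomized algorithms. \qed

\end{document}
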